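\documentclass[11pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\opt}{\textnormal{\textsc{opt}}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\nxt}{next}

\title{Tight Bounds for Online File Caching with Machine Learned Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In online caching with machine learned advice, each request comes with a prediction of when the same item will next be requested. Existing competitive bounds in this model assume that all items have the same size. For files of different sizes, even perfect predictions were not known to improve on the classical $O(\log k)$ competitive ratio for a cache of capacity $k$.

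We determine the optimal randomized competitive ratio of file caching with next-arrival predictions, up to constant factors. Suppose that sizes are integers in $[1,S]$ with $S\le k$, that fetching costs lie in $[1,W]$, and that the cost-weighted $\ell_1$ prediction error is at most $\epsilon$ times the optimal offline cost. Then the optimal ratio against an oblivious adversary is
$$\Theta\Big(\min\big\{\log k,\ \ \log(2+\epsilon+\log (SW)),\ \ SW+\log(2+\epsilon/k)\big\}\Big).$$
When the cost of each file equals its size, the same formula holds with $S$ in place of $SW$. One algorithm, which is told only $k$, attains all of these bounds. In particular, for unrestricted sizes in the two standard cost models (counting misses or counting bytes), perfect predictions reduce the ratio from $\Theta(\log k)$ to $\Theta(\log\log k)$.
\end{abstract}

\section{Introduction}

In the \emph{file caching} problem (also called \emph{generalized caching}), every file has a size and a fetching cost. Requests arrive online, and each requested file must be brought into a cache of capacity $k$. Two special cases are standard. In the \emph{fault model} all costs are $1$, so that we count misses. In the \emph{bit model} the cost of a file is its size, so that we count traffic. The case of unit sizes is \emph{weighted paging}, and the case of unit sizes and unit costs is \emph{paging}. In each of these problems the optimal randomized competitive ratio is $\Theta(\log k)$ \cite{Fiat1991,BBN2012,ACER2018}.

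Lykouris and Vassilvitskii \cite{LV2018} proposed to get around this barrier by attaching to each request a prediction of the next arrival of the same item. For paging, they bounded the competitive ratio in terms of $\epsilon=\eta/\opt$, where $\eta$ is the $\ell_1$ error of the predictions and $\opt$ is the optimal offline cost. Rohatgi \cite{Rohatgi2020} asked how much error can be tolerated before the advantage of the predictions is lost. He found that the relevant scale is $\epsilon/k$ and not $\epsilon$, by proving an upper bound of $O(1+\min(\epsilon/k,1)\log k)$ and a lower bound of $\Omega(\log\min(\epsilon/(k\log k),k))$. After improvements in \cite{Wei2020,SPDD2024}, the gap was closed by Skachkov, Ponomaryov, Dorn and Demin:

\begin{theorem}\cite{SPDD}\label{theorem:paging}
For paging with next-arrival predictions, the optimal randomized competitive ratio is $1+\Theta(\min\{\epsilon,\ 1+\log(1+\epsilon/k),\ \log k\})$.
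\end{theorem}

A prominent application of learned next-arrival times is in content distribution networks \cite{Song2020}, where file sizes vary over many orders of magnitude. There the starting point of the theory is missing. Belady's rule \cite{Belady1966}, which evicts the item needed furthest in the future, is no longer optimal, and the offline problem is NP-hard in both the fault and bit models \cite{CWMX2012}. Irani's offline algorithms for these models \cite{Irani2002} are guided by next arrivals, but their ratio of $O(\log k)$ can be matched with no predictions at all. Bansal, Coester, Kumar, Purohit and Vee \cite{BCKPV2022} handled different costs: for weighted paging with $\ell$ distinct weights, they obtained a ratio of $O(\min\{\log\ell+\ell\epsilon,\log k\})$, where errors are weighted by cost. To our knowledge, no $o(\log k)$ bound was known for files of different sizes, even with perfect predictions.

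In this paper we answer Rohatgi's question for file caching. Put two files in the same \emph{class} if they have the same value of $\lfloor\log(\text{size})\rfloor$ and the same value of $\lfloor\log(\text{cost})\rfloor$. Our first result says that predictions replace the capacity of the cache by the number of classes.

\begin{theorem}\label{theorem:classes}
There is a randomized online algorithm for file caching with next-arrival predictions, with arbitrary integer sizes and positive costs, whose expected cost on every input is
$$O\Big(\min\big\{\log k,\ \log(1+\ell+\eta/\opt)\big\}\Big)\cdot\opt .$$
Here $\ell$ is the number of classes in the input and $\eta$ is the cost-weighted $\ell_1$ error. The algorithm is told only $k$.
\end{theorem}

The bound still holds if $\eta$ is replaced by the total cost of the mispredicted requests, however large their errors are (see Theorem~\ref{theorem:upper}). Our main theorem adds a further guarantee for the same algorithm, and shows that the resulting trade-off is optimal for all values of the parameters.

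\begin{theorem}\label{theorem:main}
Let $k\ge2$, $1\le S\le k$, $W\ge1$ and $\epsilon\ge0$. Consider either of the following settings:
\begin{itemize}
\item sizes are integers in $[1,S]$, costs lie in $[1,W]$, and $\lambda=SW$;
\item sizes are integers in $[1,S]$, costs equal sizes, and $\lambda=S$.
\end{itemize}
The optimal randomized competitive ratio on inputs with $\eta\le\epsilon\cdot\opt$ is
$$\Theta\Big(\min\big\{\log k,\ \ \log(2+\epsilon+\log\lambda),\ \ \lambda+\log(2+\epsilon/k)\big\}\Big),$$
with absolute implied constants. The algorithm of Theorem~\ref{theorem:classes} attains this ratio. The lower bound applies even to algorithms that know $S$, $W$ and $\epsilon$.
\end{theorem}

\begin{corollary}\label{corollary:bitfault}
In the fault model and in the bit model, with sizes up to $k$, the optimal randomized competitive ratio is $\Theta(\log\min\{k,\ 2+\epsilon+\log k\})$. With perfect predictions it is $\Theta(\log\log k)$.
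\end{corollary}

Theorem~\ref{theorem:main} also shows how far the scale $\epsilon/k$ extends beyond paging. At $\epsilon=k$, paging has a constant ratio, whereas in general the ratio is $\Theta(\min\{\lambda,\log k\})$. Predictions of this quality therefore give no asymptotic improvement once sizes or costs may vary by a factor of $\log k$. More generally, a ratio of $o(\log k)$ is possible in exactly two situations: when $\epsilon+\log\lambda\le k^{o(1)}$, and when $\lambda=o(\log k)$ and $\epsilon\le k^{1+o(1)}$.

We do not optimize constants. For paging itself, Theorem~\ref{theorem:paging} is sharper than our result when $\epsilon$ is small, since its ratio tends to $1$.

\subsection{Roadmap}

Section~\ref{section:prelim} defines the model and the error measures, and Section~\ref{section:technique} explains our methods and their sources. In Section~\ref{section:frac} we give a fractional algorithm and the main part of its analysis. In Section~\ref{section:small} we show that it also tolerates many small errors when $\lambda$ is small. Section~\ref{section:round} rounds the fractional algorithm and completes the upper bounds. Section~\ref{section:lbound} contains the lower bounds.

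\section{Preliminaries}\label{section:prelim}

\subsection{File caching}

The cache has integer capacity $k\ge2$ and starts empty. Each file $p$ has an integer size $s_p\in[1,k]$ and a cost $c_p>0$, both revealed at its first request. For a set $R$ we write $s(R)$ and $c(R)$ for its total size and cost. The input is a nonempty sequence $z_1,\dots,z_n$ of files. At step $u$ the cache must contain $z_u$ and have total size at most $k$. Fetching $p$ costs $c_p$, and evictions are free. We write $\opt$ for the minimum offline cost. Logarithms are in base $2$ unless written $\ln$.

We allow schedules to fetch files that are not being requested. This gives no extra power. One can simulate such a schedule, fetch only on a miss, and make room by evicting files that are absent from the simulated cache. Between two real fetches of a file, the simulation must then fetch it too.

In both settings of Theorem~\ref{theorem:main}, any two files $p,q$ satisfy
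\begin{equation}\label{eq:spread}
c_p\lceil s_q/s_p\rceil\le\lambda\, c_q .
\end{equation}
This is immediate in the first setting. In the second, $s_p\lceil s_q/s_p\rceil\le s_q+s_p-1\le Ss_q$.

\subsection{ML advice}

Let $y_t$ be the first step after $t$ at which $z_t$ is requested, or $n+1$ if there is none. Together with $z_t$, the algorithm receives a real number $h_t$ that predicts $y_t$. As in \cite{BCKPV2022}, the error is
$$\eta=\sum_{t=1}^n c_{z_t}\,|h_t-y_t| .$$
The requests and predictions are fixed independently of the algorithm's random choices. An algorithm has ratio $\rho$ on a family of inputs if its expected cost on each of them is at most $\rho\cdot\opt+b$, where $b$ does not depend on the input. Our upper bounds have $b=0$, and our lower bounds allow any $b$.

\subsection{Gaps}

Each request $t$ opens a \emph{gap}, which is \emph{alive} at the steps $u$ with $t<u<y_t$. A gap $p$ inherits a size $s_p$, a cost $c_p$, a prediction $h_p$ and a next arrival $y_p$ from its request. At step $u$, every file seen so far other than $z_u$ has exactly one alive gap.

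Let $D_u$ be the total size of the distinct files among $z_1,\dots,z_u$, minus $k$. Fix an optimal schedule, and let $O$ be the set of gaps during which it evicts the corresponding file.

\begin{claim}\label{claim:cover}
We have $c(O)\le\opt$, and the gaps of $O$ that are alive at step $u$ have total size at least $D_u$.
\end{claim}

\begin{proof}
Every eviction is preceded by its own fetch of the same file. At step $u$, previously seen files of total size at least $D_u$ are outside the cache, and each was evicted during its current gap.
\end{proof}

\subsection{Classes and inversions}

Number the classes $j=1,\dots,\ell$ in order of first appearance. Let $\gamma_j$ be the power of two for which the costs in class $j$ lie in $[\gamma_j,2\gamma_j)$. In both settings of Theorem~\ref{theorem:main} we have $\ell\le(1+\log\lambda)^2$.

Following \cite{Rohatgi2020}, we pass from the $\ell_1$ error to inversions. However, we do not count the inversions. We ask how many predictions must be discarded to remove them all.

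\begin{definition}
For an integer $d\ge0$, a \emph{$d$-inversion} is a pair $(f,g)$ of gaps of the same class with $y_f+d<y_g$ and $h_f\ge h_g$. Let $\xi_d$ be the minimum cost of a set of gaps that contains a member of every $d$-inversion.
\end{definition}

\begin{claim}\label{claim:xi}
$\xi_d$ is at most the total cost of the gaps $p$ with $|h_p-y_p|\ge(d+1)/2$. In particular, $\xi_d\le 2\eta/(d+1)$.
\end{claim}

\begin{proof}
In a $d$-inversion, $(h_f-y_f)+(y_g-h_g)\ge y_g-y_f\ge d+1$. So one of the two errors is at least $(d+1)/2$.
\end{proof}

For unit sizes and costs that are powers of two, $\xi_0$ is also at most the error measure of \cite{BCKPV2022}, which is the total cost of the first members of all $0$-inversions.

\section{Our techniques and related work}\label{section:technique}

It is tempting to round sizes to powers of two, cut files into unit pieces, and apply the weighted paging algorithm of \cite{BCKPV2022}. Neither step is valid. Rounding sizes effectively changes the capacity, which can change $\opt$ by an unbounded factor. Cutting files lets the algorithm resolve an overflow of one unit by evicting a tiny part of a large file.

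We start instead from the classical algorithms for file caching \cite{BBN2012,ACER2018}. These maintain an evicted fraction $x_p$ for each gap, and increase it multiplicatively until a knapsack cover inequality \cite{CFLP2000} holds. Their ratio is $\log k$ because each $x_p$ must grow from about $1/k$ to $1$. We use the predictions only to give some gaps a head start. At regular intervals we \emph{seed} the gap with the latest prediction in each class, by raising its variable to a value $\delta$ that is inverse polynomial in $\ell$. This is cheap enough to do in all classes at once, and a seeded gap needs to grow by a factor of only $1/\delta$. In spirit this follows Rohatgi's rule of consulting the predictions once per eviction chain and then running a classical algorithm.

The seeded gaps need not be the ones that the optimum evicts. In the analysis, we replace each gap of $O$ by two seeded gaps of the same class that last at least as long. The idea that two such files can stand in for one comes from Irani \cite{Irani2002}. We show that suitable replacements are missing for only a short time. This argument avoids the page ranks used in \cite{BCKPV2022}, where a simpler randomized algorithm was left as an open question.

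A wrong prediction can waste a seed, or hide a gap that deserves one. To find hidden gaps we also seed the \emph{earliest} prediction; eviction of overdue pages is used for the same purpose in \cite{SPDD2024,SPDD}. If we plant $2^r$ times as many seeds, each smaller by a factor of $4^r$, the damage done by errors falls by a factor of $2^r$, while the ratio rises by only $O(r)$. Doing this for all $r$ simultaneously gives a logarithmic dependence on the unknown error.

The scale $\epsilon/k$ in \cite{Rohatgi2020} comes from the observation that a uniformly random cached page is unlikely to be requested soon. Our version of this observation is that a small uniform increase of all variables survives for about $k/S$ steps. The files evicted in this way may be $\lambda$ times too expensive, and we show that this loss is unavoidable.

Our rounding follows the plan of \cite{BBN2012,ACER2018}: it treats small and large files separately, and repairs each change by moving files of no greater cost level. We prove the version that we need. Our lower bound for perfect predictions uses geometric costs and nested requests, as do the lower bounds for weighted paging in \cite{JPS2020,ACEPS2020}. We give a construction that can also be realized in the fault and bit models. For erroneous predictions, we combine the closing sweep of \cite{Rohatgi2020} with the halving construction of \cite{SPDD}, and add files that are expensive to evict.

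\section{Fractional predictive algorithm}\label{section:frac}

\paragraph{Algorithm description} The algorithm \textsc{lseed} keeps a variable $x_p\in[0,1]$ for each gap $p$. It starts at $0$, never decreases, and changes only while $p$ is alive. The gap is \emph{saturated} if $x_p=1$. During step $u$, let $U$ be the current set of alive unsaturated gaps. Let $\Delta$ be $D_u$ minus the total size of the alive saturated gaps, so that
\begin{equation}\label{eq:delta}
k+\Delta=s_{z_u}+s(U).
\end{equation}
When $\Delta>0$, set $a_p=\min(s_p,\Delta)/\Delta$. The step ends as soon as
\begin{equation}\label{eq:stop}
\Delta\le0\qquad\text{or}\qquad\sum_{p\in U}a_px_p\ge8 .
\end{equation}
Until then, a global \emph{clock} $\tau$ runs. The clock starts at $0$ and is never reset. While it runs, the variables change in two ways.

\begin{enumerate}
\item \emph{Growth.} Each $p\in U$ increases according to
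\begin{equation}\label{eq:growth}
c_p\,\frac{dx_p}{d\tau}=a_px_p+\frac{s_p}{k+\Delta}.
\end{equation}
\item \emph{Seeding.} For each class $j$ and each $r\in\{1,\dots,\lceil\log k\rceil\}$, there is a \emph{$(j,r)$-tick} whenever the clock reaches a positive integer multiple of $2^{-r}\gamma_j$. Let $\delta_{j,r}=4^{-r}j^{-2}$. The \emph{pool} of the tick consists of the alive gaps $p$ of class $j$ with $x_p<\delta_{j,r}$. If the pool is nonempty, the tick picks a member with the largest prediction and a member with the smallest prediction, and raises their variables to $\delta_{j,r}$.
\end{enumerate}

Each tick is executed once, at the moment when the clock reaches it and before \eqref{eq:stop} is tested. Simultaneous ticks are executed in a fixed order. Ticks of a class that has not yet appeared have no effect, so the algorithm is online.

Every step ends. Indeed, if $\Delta>0$ then $U$ is nonempty by \eqref{eq:delta}, and within a step the rates \eqref{eq:growth} are bounded away from zero.

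\paragraph{Algorithm analysis} Let $T$ be the final value of the clock. The \emph{duration} of a set of moments of the execution is the amount by which the clock advances during them. We first reduce the analysis to bounding $T$.

\begin{claim}\label{claim:cost}
At the end of the input, $\sum_pc_px_p\le16T$.
\end{claim}

\begin{proof}
While the clock runs, \eqref{eq:stop} fails and $s(U)\le k+\Delta$. So growth increases the sum at rate at most $8+1$. There are at most $2^rT/\gamma_j$ ticks of type $(j,r)$, and each adds at most $2\cdot2\gamma_j\delta_{j,r}$. In total, ticks add at most $4T\sum_r2^{-r}\sum_jj^{-2}\le7T$.
\end{proof}

We will use twice the following consequence of the definition of $a_p$:
\begin{equation}\label{eq:kc}
\text{if $R\subseteq U$ and $s(R)\ge\theta\Delta$ with $0\le\theta\le1$, then }\sum_{p\in R}a_p\ge\theta .
\end{equation}
Its first use is the classical bound, which holds whatever the predictions are.

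\begin{lemma}\label{lemma:robust}
$T\le\ln(k+2)\cdot\opt$.
\end{lemma}

\begin{proof}
The potential $\Phi=\sum_{p\in O}c_p\ln(1+(k+1)x_p)$ starts at $0$, never decreases, and is at most $\ln(k+2)\,c(O)$. While the clock runs, $\Delta$ is a positive integer, so $s_p/(k+\Delta)\ge a_p\Delta/(k+\Delta)\ge a_p/(k+1)$. Hence $d\Phi/d\tau\ge\sum_{p\in O\cap U}a_p$. Claim~\ref{claim:cover} gives $s(O\cap U)\ge\Delta$, so this rate is at least $1$ by \eqref{eq:kc}.
\end{proof}

We now use the predictions. Fix an integer $d\ge0$ and an index $r\in\{1,\dots,\lceil\log k\rceil\}$. Both are parameters of the analysis only. Fix also a set $B$ of cost $\xi_d$ that meets every $d$-inversion.

\begin{definition}
For $q\in O$, let $t_q$ be the minimum of $y_f$ over all gaps $f\notin B$ in the class of $q$ with $h_f\ge h_q$, or $\infty$ if there are none. At a step $u$ at which $q$ is alive, we call $q$ \emph{early} if $u<t_q$, \emph{due} if $t_q\le u<t_q+d$, and \emph{late} if $u\ge t_q+d$.
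\end{definition}

\begin{claim}\label{claim:stages}
Let $q\in O$, and let $g$ be a gap of the same class that is alive at step $u$.
\begin{enumerate}
\item If $q$ is early at $u$, $h_g\ge h_q$ and $g\notin B$, then $g$ is alive at every later step at which $q$ is early.
\item If $q$ is late at $u$ and $h_g\le h_q$, then $g\in B$.
\end{enumerate}
\end{claim}

\begin{proof}
In the first case $y_g\ge t_q$ by definition. In the second case, let $f\notin B$ attain the minimum that defines $t_q$. Then $y_g>u\ge y_f+d$ and $h_f\ge h_q\ge h_g$. So $(f,g)$ is a $d$-inversion, and $B$ must contain $g$.
\end{proof}

Call a gap $p$ of class $j$ \emph{seeded} if $x_p\ge\delta_{j,r}$. We assign \emph{stand-ins} to the gaps of $O$ by going through the $(j,r)$-ticks in order, for each class $j$. Suppose that just before such a tick, some $q\in O$ of class $j$ is early, is not seeded, and has fewer than two stand-ins. Choose one such $q$. It lies in the pool, so the gap $f$ that the tick picks for having the largest prediction satisfies $h_f\ge h_q$. If $f\notin O\cup B$, we make $f$ a stand-in for $q$.

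The tick seeds $f$, which therefore never returns to the pool. So no gap is assigned twice. Let $Q$ consist of $O$ and all stand-ins. Costs within a class differ by a factor of less than $2$, so
\begin{equation}\label{eq:Q}
c(Q)\le5\,c(O)\le 5\,\opt .
\end{equation}

\begin{definition}
A gap $q\in O$ is \emph{exposed} at a given moment if it is alive and not seeded, and it is either late, or early with fewer than two stand-ins so far.
\end{definition}

\begin{lemma}\label{lemma:exposed}
The moments at which some gap is exposed have duration at most $2^{-r}(5\,\opt+\xi_d)$.
\end{lemma}

\begin{proof}
Fix a class $j$, and let $O_j$ and $B_j$ be the parts of $O$ and $B$ in this class. Call a $(j,r)$-tick \emph{busy} if some gap of $O_j$ is exposed just before it.

If an early gap is exposed, the tick either creates a stand-in or seeds a previously unseeded gap of $O_j\cup B_j$. If a late gap $q$ is exposed, then $q$ is in the pool, so the member of the pool with the smallest prediction lies in $B_j$ by Claim~\ref{claim:stages}. The tick seeds this member. There are at most $2|O_j|$ stand-ins, and a gap becomes seeded only once. Hence there are at most $3|O_j|+|B_j|$ busy ticks.

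The $(j,r)$-ticks cut the execution into pieces of duration at most $2^{-r}\gamma_j$. Each $q\in O_j$ is exposed during at most two intervals of the execution, one while it is early and one while it is late. A piece that meets one of these intervals either contains the end of the interval or is closed by a busy tick. So there are at most $5|O_j|+|B_j|$ such pieces. Their total duration is at most $2^{-r}(5c(O_j)+c(B_j))$. Now sum over $j$.
\end{proof}

Let $M_u$ be the set of gaps of $O$ that are due at step $u$. Call a moment of step $u$ \emph{critical} if the clock is running and $\Delta<2s(M_u)$. Let $T_d$ be the duration of the critical moments. No gap is ever due when $d=0$, so $T_0=0$.

\begin{lemma}\label{lemma:main}
For every integer $d\ge0$ and every $r\in\{1,\dots,\lceil\log k\rceil\}$,
$$T\le20\ln(2^r\ell)\cdot\opt+2^{-r}(5\,\opt+\xi_d)+T_d .$$
\end{lemma}

\begin{proof}
Consider a moment of step $u$ at which the clock is running, no gap is exposed, and $\Delta\ge2s(M_u)$. By Lemma~\ref{lemma:exposed}, it suffices to show that such moments have duration at most $20\ln(2^r\ell)\cdot\opt$.

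Every alive $q\in O\setminus M_u$ is either seeded, or early with two stand-ins. In the latter case the stand-ins are seeded, and they are alive by Claim~\ref{claim:stages}. They belong to the class of $q$, so their total size exceeds $s_q$. Stand-ins lie outside $O$ and are not shared. By Claim~\ref{claim:cover}, the alive seeded gaps of $Q$ therefore have total size at least $D_u-s(M_u)$.

The alive saturated gaps have total size $D_u-\Delta$. So the set $R$ of seeded gaps in $Q\cap U$ satisfies $s(R)\ge\Delta-s(M_u)\ge\Delta/2$. By \eqref{eq:kc}, $\sum_{p\in R}a_p\ge1/2$.

Let $\delta=4^{-r}\ell^{-2}$, so that every seeded gap has $x_p\ge\delta$, and define
$$\Phi=\sum_{p\in Q}c_p\ln\frac{\max(x_p,\delta)}{\delta}.$$
This potential starts at $0$ and never decreases. At the moments under consideration, \eqref{eq:growth} gives $d\Phi/d\tau\ge\sum_{p\in R}a_p\ge1/2$. By \eqref{eq:Q}, we always have $\Phi\le5\,\opt\cdot\ln(1/\delta)=10\ln(2^r\ell)\cdot\opt$. The claimed duration follows.
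\end{proof}

\begin{corollary}\label{corollary:T}
For every integer $d\ge0$, we have $T\le O(\log(1+\ell+\xi_d/\opt))\cdot\opt+T_d$.
\end{corollary}

\begin{proof}
Let $r=\lceil\log(2+\xi_d/\opt)\rceil$. If $r\le\lceil\log k\rceil$, apply Lemma~\ref{lemma:main}. Otherwise $k<2+\xi_d/\opt$, and Lemma~\ref{lemma:robust} gives the bound.
\end{proof}

\section{Improved bound for similar files}\label{section:small}

A positive value of $d$ excuses all errors below $d/2$, at the price of the term $T_d$. We now bound this term when $d$ steps are too few to request more than half of the cache. The proof uses only the second term of \eqref{eq:growth}.

\begin{lemma}\label{lemma:due}
Suppose that all sizes are at most $S$ and that \eqref{eq:spread} holds. If $1\le d\le k/(2S)$, then $T_d\le96\lambda\cdot\opt$.
\end{lemma}

\begin{proof}
Cut the input into windows of $d$ consecutive steps, the last possibly shorter. For a window, let $M$ be the union of the sets $M_u$ over its steps. Each gap of $O$ is due in at most two windows. So it suffices to show that the critical moments of this window have duration at most $48\lambda\,c(M)$. We may assume that $M$ is nonempty. Put $A=2s(M)$, so that $\Delta\le A$ at all critical moments of the window.

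Consider one of these moments, at step $u$. Let $\theta$ be the duration of the earlier critical moments of the window. Let $U'$ consist of the gaps in $U$ that were opened before the window began. The file $z_u$ and the gaps of $U\setminus U'$ come from at most $d$ requests, so their total size is at most $k/2$. By \eqref{eq:delta},
$$s(U')\ge(k+\Delta)/2 .$$
Each $p\in U'$ has been in $U$ since the window began, so \eqref{eq:growth} gives
$$x_p\ge\frac{\theta\,s_p}{c_p(k+A)} .$$

Next we check that
$$a_p\cdot\frac{k+\Delta}{k+A}\ge\frac{s_p}{s_p+A}.$$
If $s_p\ge\Delta$, then $a_p=1$ and the left side is at least $k/(k+A)$, which suffices because $s_p\le k$. If $s_p<\Delta$, then $a_p=s_p/\Delta$. Since $(k+\Delta)/\Delta\ge(k+A)/A$, the left side is then at least $s_p/A$.

Finally, \eqref{eq:spread} gives
$$c_p\cdot\frac{s_p+A}{s_p}=c_p+2\sum_{q\in M}\frac{c_ps_q}{s_p}\le3\sum_{q\in M}c_p\left\lceil\frac{s_q}{s_p}\right\rceil\le3\lambda\,c(M).$$
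The clock is running, so \eqref{eq:stop} fails. Combining the four estimates,
$$8>\sum_{p\in U'}a_px_p\ge\frac{\theta}{3\lambda\,c(M)}\cdot\frac{s(U')}{k+\Delta}\ge\frac{\theta}{6\lambda\,c(M)} .$$
Thus $\theta<48\lambda\,c(M)$ at every critical moment of the window.
\end{proof}

\section{Rounding}\label{section:round}

We now turn \textsc{lseed} into a randomized algorithm. This section makes no use of the predictions.

\begin{lemma}\label{lemma:round}
Suppose that nondecreasing variables $x_p\in[0,1]$ are produced online, and that \eqref{eq:stop} holds at the end of every step. Then there is a randomized online algorithm with expected cost at most $\opt+O(\sum_pc_px_p)$, where the sum uses the final values.
\end{lemma}

\paragraph{Algorithm description} We maintain $L=k+1$ deterministic schedules, called \emph{lanes} and numbered $0,\dots,L-1$. The algorithm follows one lane, chosen uniformly at random at the start.

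At the end of each step, every $p\in U$ owns $n_p=\lfloor Lx_p\rfloor\le L-1$ \emph{tokens}, and all other gaps own none. We pass from one step to the next by deleting the tokens of gaps that have ended or become saturated, and inserting the new tokens. These updates are made one token at a time. A token has the size and cost of its gap, and its \emph{level} is $\lfloor\log_4c_p\rfloor$.

The next two claims give two separate assignments of tokens to lanes. A \emph{placement} puts a token in a lane or moves it to another lane, and is charged the cost of the token. At each step, a lane caches all files seen so far, except those whose alive gap is saturated or has a token in that lane under either assignment.

\begin{claim}\label{claim:smallfiles}
Let $N^{(i)}$ be the number of tokens with size in $[2^i,2^{i+1})$. We can maintain an assignment in which, for every $i$, each lane holds at least $N^{(i)}/L-1$ of these tokens, all from different gaps. Inserting or deleting a token of cost $c$ causes placements of total cost $O(c)$.
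\end{claim}

\begin{proof}
Treat each $i$ separately, and let $N_a$ count the tokens in this size range with level at least $a$. The \emph{quota} of lane $v$ at level $a$ is
$$\left\lfloor\frac{N_a+v}{L}\right\rfloor-\left\lfloor\frac{N_{a+1}+v}{L}\right\rfloor .$$
The quotas at level $a$ differ by at most one. They sum to $N_a-N_{a+1}$, because $\sum_{v}\lfloor(N+v)/L\rfloor=N$ for every integer $N$. We maintain that each lane holds exactly its quota at each level, and never holds two tokens of one gap. By telescoping, lane $v$ then holds $\lfloor(N^{(i)}+v)/L\rfloor\ge N^{(i)}/L-1$ tokens in all.

Consider an update at level $b$. A deleted token is removed from its lane. An inserted token is placed in any lane that has no token of its gap. For each $a\le b$, the update changes $\lfloor(N_a+v)/L\rfloor$ for exactly one $v$, and for $a>b$ nothing changes. So at each level $a\le b$, either all quotas are met, or one lane is one above its quota and another is one below. In the latter case, the first lane holds strictly more level-$a$ tokens than the second, since quotas differ by at most one. It therefore holds a level-$a$ token whose gap is not represented in the second lane, and we move that token. The total cost is at most $4^{b+1}+\sum_{a\le b}4^{a+1}=O(c)$.
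\end{proof}

\begin{claim}\label{claim:largefiles}
We can maintain a partial assignment in which, whenever there are at least $L$ tokens, each lane holds one of the $L$ largest. Inserting or deleting a token of cost $c$ causes placements of total cost $O(c)$.
\end{claim}

\begin{proof}
Order the tokens by size, breaking ties by insertion time. Let $V_a$ consist of the $L$ largest tokens of level at least $a$, or all of them if there are fewer than $L$. A token of level $a$ is assigned to a lane if and only if it belongs to $V_a$. Every member of $V_a$ of level greater than $a$ belongs to $V_{a+1}$, so all members of $V_a$ are assigned. We maintain that the members of each $V_a$ are in different lanes. For the lowest level present, this gives the stated property.

An update at level $b$ leaves $V_a$ unchanged for $a>b$, and adds at most one new member to $V_a$ for each $a\le b$. We repair the levels $a=b,b-1,\dots$ in turn. When we reach level $a$, the higher-level members of $V_a$ are already in different lanes. Level-$a$ tokens that have left $V_a$ are unassigned. A level-$a$ token that remains in $V_a$ keeps its lane, unless a higher-level member of $V_a$ now occupies that lane. The remaining level-$a$ members of $V_a$ are placed in distinct lanes not occupied by $V_a$, which is possible because $|V_a|\le L$.

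Let $m_a$ be the number of placements at level $a$. A token can be displaced only by a token that was placed earlier in this repair, or by the new member of $V_a$. Each of these displaces at most one token of level $a$. If the new member itself has level $a$, it needs one placement and displaces nothing. Hence $m_a\le1+\sum_{a<a'\le b}m_{a'}$, which gives $m_a\le2^{b-a}$. The total cost is at most $\sum_{a\le b}2^{b-a}4^{a+1}=O(c)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:round}]
We first check that every lane is feasible. The requested file has no alive gap, so it is cached. It remains to show that, when $\Delta>0$, the gaps with a token in the lane have total size at least $\Delta$. Since $s(U)\le k+\Delta\le L\Delta$, condition \eqref{eq:stop} gives
$$\sum_{p\in U}\min(s_p,\Delta)\,n_p\ge8L\Delta-s(U)\ge7L\Delta .$$
If at least $L$ tokens have size at least $\Delta$, then every lane holds one of them by Claim~\ref{claim:largefiles}. Otherwise $\sum_{p\in U:\,s_p<\Delta}s_pn_p\ge6L\Delta$. By Claim~\ref{claim:smallfiles}, every lane then holds tokens of different gaps with total size at least
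$$\sum_{i:\,2^i<\Delta}2^i\left(\frac{N^{(i)}}{L}-1\right)\ge\frac1{2L}\sum_{p\in U:\,s_p<\Delta}s_pn_p-2\Delta\ge\Delta .$$

We now bound the cost. The first fetches of the files cost at most $\opt$ in total. Every other fetch in a lane follows an eviction of the same file, caused by a placement or by a saturation. Gap $p$ causes at most $2Lx_p$ token updates. If it becomes saturated, it also causes evictions of total cost at most $Lc_p=Lc_px_p$. So the evictions in all lanes cost $O(L\sum_pc_px_p)$, and we divide by $L$.
\end{proof}

Together, Claim~\ref{claim:cost} and Lemma~\ref{lemma:round} bound the expected cost by $\opt+O(T)$. Applying Lemma~\ref{lemma:robust}, Corollary~\ref{corollary:T} and Lemma~\ref{lemma:due} gives the full form of our upper bound.

\begin{theorem}\label{theorem:upper}
On every input, the rounded version of \textsc{lseed} has expected cost
$$O\big(\min\{\log k,\ \log(1+\ell+\xi_0/\opt)\}\big)\cdot\opt .$$
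If sizes are at most $S$ and \eqref{eq:spread} holds, then for every integer $d$ with $1\le d\le k/(2S)$, its expected cost is also
$$O\big(\lambda+\log(1+\ell+\xi_d/\opt)\big)\cdot\opt .$$
\end{theorem}

Theorem~\ref{theorem:classes} follows because $\xi_0\le2\eta$. It gives the first two terms of Theorem~\ref{theorem:main}, because $\ell\le(1+\log\lambda)^2$. For the third term, take $d=\lfloor k/(2S)\rfloor$. If $d=0$, then $\lambda\ge S>k/2$ and the bound $O(\log k)$ suffices. Otherwise Claim~\ref{claim:xi} gives $\xi_d\le4S\eta/k$. Since $\log S+\log\ell=O(\lambda)$, the ratio is $O(\lambda+\log(2+\epsilon/k))$.

\section{Lower bound}\label{section:lbound}

We give distributions over arbitrarily long inputs on a fixed set of files. In each case we compare the expected cost of an online algorithm with the expected optimum. Averaging over the distribution then bounds the competitive ratio from below, for any additive constant. The ratio is always at least $1$, so we may assume that the quantity inside each $\Omega(\cdot)$ below exceeds a large constant.

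\subsection{Perfect predictions}

\begin{theorem}\label{theorem:lbperfect}
In both settings of Theorem~\ref{theorem:main}, every randomized algorithm has ratio $\Omega(\min\{\log k,\log(2+\log\lambda)\})$ on inputs with $\eta=0$.
\end{theorem}

We use disjoint groups of files $G_0,\dots,G_m$ and an integer $D\ge1$, chosen in one of three ways.
\begin{itemize}
\item \emph{Unit sizes.} Let $m=\min(k,\lfloor\log W\rfloor)$ and $D=1$. Group $G_i$ is one file of size $1$ and cost $2^i$.
\item \emph{Unit costs.} Let $m=\lfloor\frac12\log S\rfloor$ and $D=2^m$. Group $G_i$ has $2^i$ files of size $2^{m-i}$ and cost $1$.
\item \emph{Costs equal to sizes.} Let $m=\lfloor\frac12\log S\rfloor$ and $D=1$. Group $G_i$ is one file of size and cost $2^i$.
\end{itemize}
In each case the groups have total size at most $k+D$. We add \emph{filler} files of size and cost $1$ until the total is exactly $k+D$. Give a file $p\in G_i$ the weight $2^{-i}c_p$, and give each filler the weight $1$. All three choices have the following properties.
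\begin{enumerate}
\item[(a)] Group $G_i$ has cost $2^i$, and the files outside $G_i$ fit in the cache together.
\item[(b)] Every set of files of total size at least $D$ has total weight at least $1$.
\end{enumerate}

In the first setting of Theorem~\ref{theorem:main} we use whichever of the first two choices has the larger $m$. In the second setting we use the third choice. It then suffices to prove a lower bound of $\Omega(\log m)$.

The input consists of \emph{epochs} $e=0,\dots,E$ with \emph{heights} $J_e\in\{0,\dots,m\}$. We set $J_0=J_E=m$. The other heights are independent, with $\Pr[J_e\ge i]=2^{-i}$ for $0\le i\le m$. Epoch $e$ requests the fillers and $G_0$, and then $G_1,\dots,G_{J_e}$. We stretch time by repeating requests, so that next arrivals reveal nothing about future heights.

\begin{claim}\label{claim:padding}
Immediate repetitions of requests can be inserted so that the true next arrival of every request in epoch $e$ is determined by $J_0,\dots,J_e$.
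\end{claim}

\begin{proof}
Divide time into blocks $1,2,\dots$, each with as many steps as there are files. Let $\beta=E+2$, and let $\nxt_i(N)$ be the least multiple of $\beta^i$ that exceeds $N$. Put $N_{-1}=0$ and $N_e=\nxt_{J_e}(N_{e-1})$. Epoch $e$ occupies blocks $N_{e-1}+1,\dots,N_e$. For $i\le J_e$, it requests $G_i$ in a fixed order at the start of block $\nxt_i(N_{e-1})$, with the fillers accompanying $G_0$. Every unused step repeats the preceding request.

In base $\beta$, epoch $e$ increments digit $J_e$ of the counter and clears the lower digits. So every digit of $N_{e-1}$ is at most $e\le\beta-2$, and no carry occurs. It follows that $\nxt_0(N_{e-1})<\dots<\nxt_m(N_{e-1})$, so the groups are requested in the intended order. It also follows that $\nxt_i(N_e)=\nxt_i(N_{e-1})$ for $i>J_e$.

Hence for $e<E$, the first request to $G_i$ after epoch $e$ is in block $\nxt_i(N_e)$, whatever the later heights are. This request exists because $J_E=m$. The repetitions within epoch $e$ depend only on $N_{e-1}$ and $J_e$. In the last epoch, the length of the input is determined as well.
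\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:lbperfect}]
Give the algorithm exact predictions. By Claim~\ref{claim:padding}, for $0<e<E$, its cache at the end of epoch $e-1$ is independent of $J_e$. The absent files have total size at least $D$. The weight of a file is its cost times the probability that epoch $e$ requests it. By (b), the expected cost of the epoch is at least $1$, so the total is at least $E-1$.

We now describe an offline schedule that keeps one group out of the cache at all times. By (a) this is feasible, and apart from the initial load, it costs $2^i$ each time that $G_i$ is taken out. Let $C=\lfloor\frac14\log m\rfloor$. For $1\le i\le m$, an \emph{$i$-run} is a maximal interval of epochs of height less than $i$. It is \emph{long} if it contains at least $C2^i$ epochs.

Any two runs are nested or disjoint, so the inclusion-maximal long runs are disjoint. During each of them we keep the corresponding group $G_i$ out. This costs at most $E/C$ in total. In an epoch that belongs to no long run, we keep $G_1$ out while serving the fillers and $G_0$, and then keep $G_0$ out. This costs at most $3$.

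It remains to bound the probability that an epoch $e$ with $1\le e\le E-C2^m$ belongs to no long run. For this calculation, replace the heights from epoch $E$ onward by an infinite independent sequence, which does not affect epochs $e,\dots,e+C2^m-1$. Let $Y_i$ be the number of consecutive epochs of height less than $i$ starting from $e$, so that $Y_0=0$. If $Y_i\ge C2^i$ for some $i\ge1$, then $e$ is in a long run.

Condition on $Y_1,\dots,Y_{i-1}$. All that is known about epoch $e+Y_{i-1}$ is that its height is at least $i-1$, so its height is exactly $i-1$ with probability $1/2$. The later heights are independent of the conditioning. Therefore
$$\Pr[Y_i\ge C2^i\mid Y_1,\dots,Y_{i-1}]\ge\tfrac12(1-2^{-i})^{C2^i}\ge\tfrac12\,4^{-C}\ge\frac1{2\sqrt m}.$$
So $e$ belongs to no long run with probability at most $(1-1/(2\sqrt m))^m\le\exp(-\sqrt m/2)$. Up to a term independent of $E$, the expected optimum is at most
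$$E/C+3E\exp(-\sqrt m/2)=O(E/\log m).$$
Letting $E\to\infty$ proves the theorem.
\end{proof}

\subsection{Erroneous predictions}

\begin{theorem}\label{theorem:lberror}
In both settings of Theorem~\ref{theorem:main}, the ratio of every randomized algorithm on inputs with $\eta\le\epsilon\cdot\opt$ is
$$\Omega\big(\min\{\log k,\ \log(2+\epsilon),\ \lambda\}\big)\qquad\text{and}\qquad\Omega\big(\min\{\log k,\ \log(2+\epsilon/k)\}\big).$$
\end{theorem}

The second bound is the paging bound of \cite{SPDD}. We include it because one construction yields both.

\begin{proof}
Take $2^m$ \emph{light} files of cost $1$ and common size $\sigma$, where $m\ge1$. Add \emph{ballast} files until the total size is $k+\sigma$. The input consists of many independent rounds.

In each round, let $A_0$ be the set of light files. For $i=1,\dots,m$, let $A_i$ be a uniformly random half of $A_{i-1}$. \emph{Stage $i$} requests the light files outside $A_i$, in a fixed order. After stage $m$, a \emph{closing sweep} requests all light files and then all ballast files, in a fixed order. For the second bound only, we also request all ballast files at the end of every stage.

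Ballast requests occur at deterministic times, and we predict them exactly. A light request in a stage is predicted to recur at the next step. A light request in a closing sweep is predicted to recur at the first step after the round. The predictions thus do not depend on the random sets. In particular, a light file that is absent at the start of a stage is requested in that stage with conditional probability at least $1/2$.

Each round requests all files, so the optimum pays at least $1$ per round. Apart from the initial load, it pays at most $3$ per round. Indeed, it can keep the only file of $A_m$ out during the stages, keep the last light file out while the first is served in the sweep, and then keep the first light file out.

Let $\Lambda$ be the number of steps from the start of a round to the last light request of its closing sweep. A round has at most $(m+1)2^m$ light requests, each with error at most $\Lambda$. Hence every input in the support satisfies
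\begin{equation}\label{eq:lberror}
\eta\le(m+1)2^m\Lambda\cdot\opt .
\end{equation}

\emph{First bound.} Let $m=\lfloor\frac14\log\min(k,\epsilon)\rfloor$. Here $\Lambda\le(m+1)2^m$, so \eqref{eq:lberror} gives $\eta\le16^m\opt\le\epsilon\cdot\opt$. We choose the files so that any set of ballast files of total size at least $\sigma$ costs at least some number $\mu$.
\begin{itemize}
\item In the first setting, let $\sigma=\min(S,2^m)$ and use ballast files of size $1$ and cost $W$. This is possible because $2^m\sigma\le4^m\le k$. We can take $\mu=\sigma W$.
\item In the second setting, let $\sigma=1$ and $\mu=\min(\lceil S/2\rceil,2^m)$. The ballast has total size $k+1-2^m\ge\mu$, so it can be split into files with sizes in $[\mu,2\mu-1]\subseteq[1,S]$.
\end{itemize}
In both cases $\mu\ge\min(\lambda/2,m)$.

Fix a round, and let $P$ be the probability that the algorithm holds all light files at the start of at least one stage. When this happens, ballast of total size at least $\sigma$ is absent, and it must be fetched before the round ends. So the expected cost of ballast is at least $\mu P$. At the start of each stage, some light file is absent with probability at least $1-P$. So the expected cost of light files is at least $(1-P)m/2$. The round therefore costs at least $\min(\mu,m/2)$ in expectation, and the ratio is $\Omega(\min(\lambda,m))$.

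\emph{Second bound.} Let all $k+1$ files have size and cost $1$, which both settings permit. Let $m=\lfloor\frac14\log\min(k,\epsilon/k)\rfloor$. Now $\Lambda\le(m+1)(k+1)$, so \eqref{eq:lberror} gives $\eta\le16^mk\cdot\opt\le\epsilon\cdot\opt$. Some file is absent at the start of each stage. Whether it is light or ballast, the stage requests it with probability at least $1/2$. So each round costs at least $m/2$ in expectation, and the ratio is at least $m/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
The upper bound was proved after Theorem~\ref{theorem:upper}. For the lower bound, note that $\log(2+\epsilon+\log\lambda)\le\log(2+\log\lambda)+\log(2+\epsilon)$. The minimum in Theorem~\ref{theorem:main} is therefore at most
$$\min\{\log k,\log(2+\log\lambda)\}+\min\{\log k,\log(2+\epsilon),\lambda\}+\min\{\log k,\log(2+\epsilon/k)\}.$$
By Theorems~\ref{theorem:lbperfect} and~\ref{theorem:lberror}, the ratio of every algorithm is at least a constant multiple of each summand, and hence of their sum.
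\end{proof}

Corollary~\ref{corollary:bitfault} is the case $S=k$, with $W=1$ for the fault model.

\begin{thebibliography}{99}

\bibitem{ACER2018} A. Adamaszek, A. Czumaj, M. Englert and H. R\"acke. An $O(\log k)$-competitive algorithm for generalized caching. \emph{SODA}, 2012; journal version in \emph{ACM Transactions on Algorithms} 15(1).

\bibitem{ACEPS2020} A. Antoniadis, C. Coester, M. Eli\'a\v{s}, A. Polak and B. Simon. Online metric algorithms with untrusted predictions. \emph{ICML}, 2020. arXiv:2003.02144.

\bibitem{BBN2012} N. Bansal, N. Buchbinder and J. Naor. Randomized competitive algorithms for generalized caching. \emph{SIAM Journal on Computing} 41(2), 2012.

\bibitem{BCKPV2022} N. Bansal, C. Coester, R. Kumar, M. Purohit and E. Vee. Learning-augmented weighted paging. \emph{SODA}, 2022. arXiv:2011.09076.

\bibitem{Belady1966} L. A. Belady. A study of replacement algorithms for a virtual-storage computer. \emph{IBM Systems Journal} 5(2), 1966.

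\bibitem{CFLP2000} R. D. Carr, L. K. Fleischer, V. J. Leung and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. \emph{SODA}, 2000.

\bibitem{CWMX2012} M. Chrobak, G. J. Woeginger, K. Makino and H. Xu. Caching is hard---even in the fault model. \emph{Algorithmica} 63(4), 2012.

\bibitem{Fiat1991} A. Fiat, R. M. Karp, M. Luby, L. A. McGeoch, D. D. Sleator and N. E. Young. Competitive paging algorithms. \emph{Journal of Algorithms} 12(4), 1991.

\bibitem{Irani2002} S. Irani. Page replacement with multi-size pages and applications to web caching. \emph{Algorithmica} 33(3), 2002.

\bibitem{JPS2020} Z. Jiang, D. Panigrahi and K. Sun. Online algorithms for weighted paging with predictions. \emph{ICALP}, 2020. arXiv:2006.09509.

\bibitem{LV2018} T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. \emph{ICML}, 2018.

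\bibitem{Rohatgi2020} D. Rohatgi. Near-optimal bounds for online caching with machine learned advice. \emph{SODA}, 2020. arXiv:1910.12172.

\bibitem{SPDD2024} D. Skachkov, D. Ponomaryov, Y. Dorn and A. Demin. Learning-augmented online caching: new upper bounds. arXiv:2410.01760.

\bibitem{SPDD} D. Skachkov, D. Ponomaryov, Y. Dorn and A. Demin. Optimal consistency, robustness, and smoothness for learning-augmented caching. arXiv:2612.49603.

\bibitem{Song2020} Z. Song, D. S. Berger, K. Li and W. Lloyd. Learning relaxed Belady for content distribution network caching. \emph{NSDI}, 2020.

\bibitem{Wei2020} A. Wei. Better and simpler learning-augmented online caching. \emph{APPROX/RANDOM}, 2020. arXiv:2005.13716.

\end{thebibliography}

\end{document}
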